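# A short proof, and a correction, of the Hall–Turlach formula for wavelet regression with random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Turlach (1997) stated a formula for the mean integrated squared error of a thresholded wavelet estimator computed from interpolated data. The target is piecewise smooth, and the design density is piecewise continuous and bounded away from zero. We give a short, self-contained proof under their conditions and one more, which ties the finest resolution level to the number of finite error moments. The extra condition is automatic when all moments are finite. It cannot be removed, because the theorem as published is false: unless the noise vanishes, the condition is necessary for the formula to hold for every error distribution with the given number of moments. If the responses are clipped before the detail coefficients are computed, the formula holds under the original conditions alone.

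*Key words and phrases.* Heavy tails, interpolation, mean integrated squared error, spacings, threshold.

## 1. Introduction

A thresholded wavelet estimator can obey a classical variance-plus-squared-bias formula even when its target has jumps. Hall and Patil (1995) showed this for densities, and Hall and Patil (1996) studied regression under moment conditions on the errors. Hall and Turlach (1997), referred to below as HT, handled random design by interpolating the data first. Their main result, Theorem 2.1, identifies the factor by which interpolation inflates the variance. The only proof we know is their outline, which is written for a continuous design density and constant error variance. It defers details to an unpublished manuscript that we have not seen.

That theorem cannot be proved exactly as stated. A coefficient at resolution $p_i$ depends on about $n/p_i$ observations, so a single error of size $(n\log n/p_i)^{1/2}$ can carry it over the threshold. The conditions of HT allow this to happen often enough to change the rate of convergence. Remark 2.2 gives a counterexample.

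In the present paper we prove, under precisely the conditions of HT, an expansion with one additional remainder term (Theorem 2.1). It yields their formula whenever that term is at most of the order of the leading ones. For nondegenerate noise, this is exactly the range in which their formula holds for all error distributions with a given finite moment (Theorem 2.2). Clipping the responses restores the formula over their whole range (Theorem 2.3). We cover both of their interpolation rules, keep their threshold constant, and allow jumps in the design density and the error variance.

Three things make the proof short. We condition once on an event on which the design is well behaved, after which the variance is a Riemann sum. We compare the whole error with that of a linear estimator, which lets us treat all jumps and endpoints together and control interpolation bias by Bessel's inequality. Finally, one exponential moment replaces the three ranges of tail bounds, and their subsequent integration, in HT.

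Several ingredients are borrowed. Separating the coefficients near singularities from the rest follows Hall and Patil (1995) and HT. Lemma 3.1, which we prove in full, uses the truncation method of Fuk and Nagaev (1971). The sign change in Section 4 is the device behind Lévy's inequality. Heavy tails are a known obstacle to thresholding: Averkamp and Houdré (2005) impose higher moments or apply a median filter, and Neumann and Leucht (2025) enlarge the thresholds. Truncating observations in empirical wavelet coefficients is also an established idea; see Delyon and Juditsky (1996).

## 2. Methodology

### 2.1. Model for data

Let $X_1<\dots<X_n$ be the order statistics of a sample from a density $f$ on $\mathcal I=[0,1]$. Put $X_m=0$ for $m\le0$ and $X_m=1$ for $m>n$. We observe
$$Y_m=g(X_m)+\sigma(X_m)\xi_m,\qquad 1\le m\le n,$$
where the $\xi_m$ are independent copies of a variable $\xi$, and are independent of the design.

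### 2.2. Interpolation rules

Fix an integer $\nu\ge1$. For $x\in(X_l,X_{l+1}]$ with $\nu\le l<n-\nu$, define $Y(x)$ by one of
$$Y(x)=\frac1{2\nu}\sum_{k=1}^{\nu}(Y_{l+k}+Y_{l+1-k}),\tag{2.1}$$
$$Y(x)=\frac1\nu\sum_{k=1}^{\nu}\frac{(x-X_{l+1-k})Y_{l+k}+(X_{l+k}-x)Y_{l+1-k}}{X_{l+k}-X_{l+1-k}}.\tag{2.2}$$
Continue $Y$ as a constant to each end of $\mathcal I$, and set $Y=g=0$ outside $\mathcal I$. Under either rule $Y=\sum_m w_mY_m$, where
$$w_m\ge0,\qquad \sum_m w_m=1\ \text{ on }\mathcal I,\qquad w_m=0\ \text{ outside }[X_{m-3\nu},X_{m+3\nu}].\tag{2.3}$$

Put $\mu_m=\int w_m$. For $3\nu<m\le n-3\nu$, integrating one gap at a time gives $\mu_m=G(z)$, where $z_k=X_{m+k+1}-X_{m+k}$ and
$$G(z)=H(z_0,z_1,\dots)+H(z_{-1},z_{-2},\dots).$$
For rules (2.1) and (2.2), respectively,
$$H(z_0,z_1,\dots)=\frac1{2\nu}\sum_{k=0}^{\nu-1}z_k
\qquad\text{and}\qquad
H(z_0,z_1,\dots)=\frac1{2\nu}\sum_{k=0}^{\nu-1}z_k\,\frac{z_k+2(z_{k+1}+\dots+z_{2k})}{z_0+\dots+z_{2k}}.$$
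Let $Z=(Z_k)_{k\in\mathbb Z}$ be independent standard exponential variables, and define $d_\nu=E\,G(Z)^2$. This is the constant of HT. For rule (2.1) it equals $1+(2\nu)^{-1}$.

### 2.3. Empirical wavelet transform

Let $p=p(n)$ and $p_i=2^ip$. Suppose that the functions $\phi_j(x)=p^{1/2}\phi(px+j)$ and $\psi_{ij}(x)=p_i^{1/2}\psi(p_ix+j)$, for $i\ge0$ and $j\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. With $\hat b_j=\int Y\phi_j$ and $\hat b_{ij}=\int Y\psi_{ij}$, the estimator is
$$\hat g=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\hat b_{ij}\,I(|\hat b_{ij}|\ge\delta)\,\psi_{ij}.\tag{2.4}$$

### 2.4. Main theoretical results

A function is called piecewise continuous if it is continuous except at finitely many points and has finite one-sided limits everywhere. The assumptions of HT, together called (C), are as follows.

**(C1)** The function $g$ has $r\ge1$ piecewise-continuous derivatives, and may itself have jumps. The functions $f$ and $\sigma$ are piecewise continuous, and $\inf_{\mathcal I}f>0$.

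**(C2)** The functions $\phi$ and $\psi$ are compactly supported and Hölder continuous, $\int x^k\psi=0$ for $0\le k<r$, and $\kappa\equiv(r!)^{-1}\int x^r\psi\ne0$.

**(C3)** For some $u,\varepsilon>0$,
$$p^{-1}=o\{(n^{-1}\log n)^{1/(2r+1)}\},\qquad p_q^{-1}=o(n^{-2r/(2r+1)}),\qquad p_q=O(n^{\min\{u+1/(2r+1),\,1\}-\varepsilon}),$$
and $\delta=(Dn^{-1}\log n)^{1/2}$ for a constant $D>2ud_\nu\sup(\sigma^2/f)$.

**(C4)** $E\xi=0$, $E\xi^2=1$ and $E|\xi|^{2+2u}<\infty$.

Define
$$D_1=d_\nu\int_{\mathcal I}\sigma^2/f,\qquad D_2=\kappa^2(1-2^{-2r})^{-1}\int_{\mathcal I}(g^{(r)})^2,\qquad \rho=n^{-1}p+p^{-2r}.$$
(We have corrected two misprints in HT: the position of $r!$ in $\kappa$, and an exponent $\nu$ in place of $r$ in $D_2$.) The assertion of HT is that (C) implies
$$\int E(\hat g-g)^2=D_1n^{-1}p+D_2p^{-2r}+o(\rho).\tag{2.5}$$
In all our results the integral of squared error may be taken over either $\mathcal I$ or $\mathbb R$. Put
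$$\omega_s=(p_q/n)^{1+s}(\log n)^{-s}.$$

**Theorem 2.1.** *Assume (C), and let $s\ge u$ satisfy $E|\xi|^{2+2s}<\infty$; the choice $s=u$ is always allowed. Then*
$$\int E(\hat g-g)^2=D_1n^{-1}p+D_2p^{-2r}+o(\rho+\omega_s).$$
*In particular, (2.5) holds if $\omega_s=O(\rho)$.*

**Theorem 2.2.** *Assume (C1)–(C3) and $\int\sigma^2>0$, and fix $s\ge u$.*

(i) *There are constants $K_1,K_2>0$, not depending on the law of $\xi$, such that for every symmetric $\xi$ with unit variance, and all large $n$ for which $q\ge1$,*
$$\int E(\hat g-g)^2\ge K_1(\log n)\,P\{|\xi|\ge K_2(n\log n/p_q)^{1/2}\}.$$

(ii) *Formula (2.5) holds for every $\xi$ with zero mean, unit variance and $E|\xi|^{2+2s}<\infty$ if and only if $\omega_s=O(\rho)$.*

### 2.5. Discussion

**Remark 2.1** (When the published formula holds). By (C3), $\omega_s=O(n^{-\varepsilon(1+s)})$, while $\rho\ge n^{-2r/(2r+1)}$. So (2.5) follows from (C) if $E|\xi|^{2+2s}<\infty$ for some $s$ with $\varepsilon(1+s)\ge2r/(2r+1)$. In particular, the theorem of HT is true as stated for errors with all moments finite.

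At the optimal order $p\asymp n^{1/(2r+1)}$, the requirement $\omega_s=O(\rho)$ is compatible with (C3) exactly when $s\ge2r-1$, which means $4r$ moments. Necessity follows from $p_q/n\ge n^{-1/(2r+1)}$. For sufficiency take $u=1$ and $p_q\asymp n^{2r/(2r+1)}(\log n)^{1/2}$.

**Remark 2.2** (A counterexample). Take $f=\sigma=1$, $u=1$ and $p=n^{1/(2r+1)}$. Let $\xi$ have Student's distribution with five degrees of freedom, scaled to unit variance. Then (C4) holds and $P(|\xi|\ge t)\asymp t^{-5}$. By Theorem 2.2(i), the mean integrated squared error is at least a constant multiple of
$$(p_q/n)^{5/2}(\log n)^{-3/2}\ge n^{-5/(4r+2)}(\log n)^{-3/2}.$$
Formula (2.5) would make it $O(n^{-4r/(4r+2)})$. Thus for $r\ge2$ the formula fails for *every* $q$ allowed by (C3). For $r=1$ it fails when, for example, $p_q\asymp n^{9/10}$.

The gap in HT is at their (4.12). There, their Lemma 4.1 is applied with sample size of order $n/p_i$. Its polynomial remainder is therefore a power of $n/p_i$, but is recorded as a power of $n$.

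**Remark 2.3** (Clipping). Let $\chi_i(y)$ be the point of $[-T_i,T_i]$ nearest to $y$, where $T_i=(n/p_i)^{1/3}$. Define $\hat g^*$ by replacing $\hat b_{ij}$ throughout (2.4) with
$$\hat b^*_{ij}=\int\Big\{\sum_m w_m\chi_i(Y_m)\Big\}\psi_{ij}.$$
The coefficients $\hat b_j$ and the threshold are unchanged.

**Theorem 2.3.** *Under (C) alone, (2.5) holds with $\hat g^*$ in place of $\hat g$.*

## 3. Proof of Theorem 2.1

### 3.1. Preliminaries

Throughout, $n$ is large, $C$ is a generic positive constant, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $\lambda=n^{-1}\log n=\delta^2/D$. Condition (C3) forces $u>1/3$, so $E|\xi|^{5/2}<\infty$. It also gives $\varepsilon<1$, $p_q=O(n^{1-\varepsilon})$ and $q=O(\log n)$. Since $\rho\ge n^{-2r/(2r+1)}$, we have
$$p^{-r-1/2}=o(\delta),\qquad (q+1)\lambda+p_q^{-1}+p_qn^{-1-u}\log n=o(\rho).\tag{3.1}$$

Let $\phi$ and $\psi$ vanish outside $[-c,c]$. Let $\mathcal K$ be the finite set consisting of $0$, $1$ and the break points of $g,\dots,g^{(r)}$, $f$ and $\sigma$. A basis function $h=\phi_j$ or $\psi_{ij}$ has resolution $p_h=p$ or $p_i$, respectively, and centre $x_h=-j/p_h$. We call $h$

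- *exceptional* if $x_h$ is within $2c/p_h$ of $\mathcal K$;
- *regular* if $x_h\in\mathcal I$ and $h$ is not exceptional.

All other basis functions vanish on $\mathcal I$ and can be ignored. Each level has $O(1)$ exceptional functions and $O(p_h)$ regular ones. Call $h$ *active* if it appears in (2.4); then $p\le p_h\le p_q$.

Put $\Delta=\sum_m w_mg(X_m)-g$ and $a_{hm}=\int w_mh$. Then
$$\hat b_h\equiv\int Yh=b_h+B_h+N_h,$$
where
$$b_h=\int gh,\qquad B_h=\int\Delta h,\qquad N_h=\sum_m a_{hm}\sigma(X_m)\xi_m.$$
Given the design, $N_h$ has mean zero and variance $v_h=\sum_m a_{hm}^2\sigma^2(X_m)$. By Taylor's theorem and (C2), uniformly over regular $h=\psi_{ij}$ at all levels,
$$b_h=p_i^{-r-1/2}\{\kappa g^{(r)}(x_h)+o(1)\}=o(\delta).\tag{3.2}$$

### 3.2. A bound for moderate deviations

**Lemma 3.1.** *Let $S=\sum_m W_m$ be a finite sum of independent variables with zero means. Suppose that $\sum_m EW_m^2\le1$ and $M\equiv\sum_m E|W_m|^{5/2}<\infty$. Then for $z\ge2$ and $y>0$,*
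$$E\{S^2I(|S|\ge z)\}\le2z^2\exp\big(-\tfrac12z^2+z^{5/2}e^{zy}M\big)+(1+y^{-2})\sum_m E\{W_m^2I(|W_m|>y)\}.$$

*Proof.* For all real $x$,
$$e^xI(x\le zy)\le1+x+\tfrac12x^2+e^{zy}|x|^{5/2}.$$
Indeed, $1+x+\frac12x^2$ is always positive, and the Taylor remainder is nonpositive for $x\le0$ and at most $\min(x^2,x^3)e^x$ for $x>0$. Take $x=zW_m$, take expectations, and multiply over $m$. With $A=\{\max_m|W_m|\le y\}$, this gives
$$E\{e^{zS}I(A)\}\le\exp\big(\tfrac12z^2+z^{5/2}e^{zy}M\big),$$
and the same bound holds for $-S$. Since $x^2I(x\ge z)\le z^2e^{z(x-z)}$, the contribution from $A$ is at most the first term in the lemma.

The complement of $A$ is the union of the events $\{|W_m|>y\}$. Because $S-W_m$ is centred and independent of $W_m$,
$$E\{S^2I(|W_m|>y)\}\le E\{W_m^2I(|W_m|>y)\}+P(|W_m|>y).$$
Markov's inequality and summation over $m$ give the second term. ∎

### 3.3. Conditioning on the design

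Let $F$ be the distribution function of $f$. The $n+1$ spacings of a uniform sample are distributed as $n+1$ independent exponentials divided by their sum (see Pyke, 1965). We may therefore assume that $Z$ is independent of the errors and that
$$F(X_{m+1})-F(X_m)=Z_m/\Gamma\quad(0\le m\le n),\qquad \Gamma=Z_0+\dots+Z_n.$$
Write $E'$ and $P'$ for expectation and probability given $Z$. Put $G_m=G\{(Z_{m+k})_k\}$ and $L=\lceil n^{\varepsilon/2}\rceil$, and form the blocks $\{kL,\dots,kL+L-1\}$ for $0\le k\le n/L$.

Let $\mathcal E$ be the event that

- $\max_{0\le m\le n}Z_m\le2\log n$, and
- for each of the sequences $U_m=Z_m$, $G_m^2$ and $Z_m^{2+2s}$, every block average is within $L^{-1/4}$ of $EU_0$.

Then
$$P(\mathcal E^c)=O(n^{-1}).\tag{3.3}$$
For the maximum this is a union bound. For the averages, note that $U_m$ has all moments and is independent of $\{U_l:|l-m|\ge4\nu\}$. Expand the $2t$th moment of a centred block sum. A term vanishes unless each of its $2t$ indices is within $4\nu$ of another, and this leaves $O(L^t)$ bounded terms. By Markov's inequality, a given block fails with probability $O(L^{-t/2})$. This is $O(n^{-2})$ for an integer $t\ge8/\varepsilon$, proving (3.3).

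Until Section 3.6 we work on $\mathcal E$, and all order symbols are nonrandom and uniform there. We have $\Gamma\sim n$, so $X_{m+1}-X_m\le CZ_m/n\le C\lambda$. By (2.3), $w_m$ vanishes at distances greater than $C\lambda$ from $X_m$, and
$$\mu_m\le C\lambda,\qquad \sum_m(n\mu_m)^{2+2s}\le Cn,\qquad |a_{hm}|\le Cp_h^{1/2}\mu_m.\tag{3.4}$$
Since $p_q\lambda\to0$, for each $m$ only $O(1)$ of the $a_{hm}$ at any one active level are nonzero. Hence, for $i<q$,
$$\sum_{h=\psi_{ij},\ j\in\mathbb Z}\ \sum_m|a_{hm}|^{2+2s}\le Cp_i^{1+s}n^{-1-2s}.\tag{3.5}$$

**Lemma 3.2.** *On $\mathcal E$ we have $\sum_hB_h^2=O(\lambda)$, and $v_h=O(\lambda)$ uniformly in $h$. Uniformly over regular active $h$,*
$$B_h=O(\lambda),\qquad nv_h=d_\nu\sigma^2(x_h)/f(x_h)+o(1).$$

*Proof.* On $\mathcal I$ we have $\Delta(x)=\sum_m w_m(x)\{g(X_m)-g(x)\}$. This is bounded, and it is $O(\lambda)$ except within $C\lambda$ of $\mathcal K$. Bessel's inequality gives $\sum_hB_h^2\le\|\Delta\|^2=O(\lambda)$. The support of a regular active $h$ avoids that neighbourhood of $\mathcal K$, so for such $h$, $|B_h|\le C\lambda\int|h|=O(\lambda)$. By the Cauchy–Schwarz inequality,
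$$v_h\le C\sum_m\mu_m\int w_mh^2\le C\max_m\mu_m=O(\lambda).$$

Now let $h$ be regular and active. The intervals $J_k=[X_{kL},X_{kL+L}]$ cover $\mathcal I$ and have lengths $|J_k|\le CL\lambda=o(1/p_q)$. Retain the blocks whose intervals come within $3c/(2p_h)$ of $x_h$. They contain every $m$ with $a_{hm}\neq0$. For each $m$ in them, $[X_{m-3\nu},X_{m+3\nu}]$ lies within $2c/p_h$ of $x_h$, and there $f$ and $\sigma$ differ by $o(1)$ from their values at $x_h$.

Each gap in this region therefore satisfies $X_{l+1}-X_l\sim Z_l/\{nf(x_h)\}$. The function $G$ is homogeneous of degree one, and multiplying its arguments by factors in $[t^{-1},t]$ changes it by a factor in $[t^{-3},t^3]$. Hence $\mu_m\sim G_m/\{nf(x_h)\}$. By the definition of $\mathcal E$, for each retained block,
$$|J_k|\sim\frac{L}{nf(x_h)},\qquad n\sum_{m\in\text{block }k}\mu_m^2\sim\frac{d_\nu L}{nf(x_h)^2}\sim\frac{d_\nu|J_k|}{f(x_h)}.$$
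Uniform continuity of $\phi$ and $\psi$ gives $a_{hm}=\mu_m\{h(X_{kL})+o(p_h^{1/2})\}$ for $m$ in block $k$. Summing over the retained blocks,
$$nv_h=\sum_k\Big\{\frac{d_\nu\sigma^2(x_h)}{f(x_h)}+o(1)\Big\}\,|J_k|\,\{h(X_{kL})^2+o(p_h)\}.$$
Here $\sum_k|J_k|=O(1/p_h)$, and the Riemann sum $\sum_k|J_k|h(X_{kL})^2$ equals $\int h^2+o(1)=1+o(1)$. ∎

### 3.4. Comparison with a linear estimator

The leading part of the error is
$$e=\sum_{\text{regular }h=\phi_j}N_hh-\sum_{\text{regular }h=\psi_{ij},\ i\ge0}b_hh,$$
which is supported in $\mathcal I$. At each level the regular centres form a grid of mesh $1/p_h$ in $\mathcal I$, with $O(1)$ points removed. So Lemma 3.2 and (3.2) turn $E'\|e\|^2$ into Riemann sums:
$$E'\|e\|^2=n^{-1}p\{D_1+o(1)\}+\sum_{i\ge0}p_i^{-2r}\Big\{\kappa^2\int(g^{(r)})^2+o(1)\Big\}=D_1n^{-1}p+D_2p^{-2r}+o(\rho).\tag{3.6}$$

The coefficient of $h$ in $\hat g-g-e$ is

1. $B_h$, if $h=\phi_j$ is regular;
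2. at most $|B_h|+|N_h|+\delta$ in absolute value, if $h$ is exceptional and active;
3. $-b_h=O(p_i^{-1/2})$, if $h=\psi_{ij}$ is exceptional and $i\ge q$;
4. zero, if $h=\psi_{ij}$ is regular and $i\ge q$;
5. $\hat b_hI(|\hat b_h|\ge\delta)$, if $h=\psi_{ij}$ is regular and $i<q$.

By Lemma 3.2, the first three classes contribute $O(\lambda)$, $O\{(q+1)\lambda\}$ and $O(p_q^{-1})$, respectively, to $E'\|\hat g-g-e\|^2$. Thus, by (3.1),
$$E'\|\hat g-g-e\|^2=R+o(\rho),\qquad R\equiv\sum_{h\text{ in class 5}}E'\{\hat b_h^2I(|\hat b_h|\ge\delta)\}.\tag{3.7}$$

### 3.5. Bound for $R$

Choose $V$ with $d_\nu\sup(\sigma^2/f)<V<D/(2u)$, and put $z=(2u\log n)^{1/2}$. For $h$ in class 5, write
$$S_h=(n/V)^{1/2}N_h=\sum_m\gamma_{hm}\xi_m,\qquad \gamma_{hm}=(n/V)^{1/2}a_{hm}\sigma(X_m).$$
Lemma 3.2 gives $\sum_m\gamma_{hm}^2\le1$ and, together with (3.2), $b_h+B_h=o(\delta)$. Since $2uV<D$, the inequality $|\hat b_h|\ge\delta$ implies both $|S_h|\ge z$ and $|\hat b_h|\le2|N_h|$. Therefore
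$$R\le Cn^{-1}\sum_hE'\{S_h^2I(|S_h|\ge z)\}.\tag{3.8}$$

By (3.4), $|\gamma_{hm}|\le C(p_q/n)^{1/2}\log n\le n^{-\varepsilon/3}$. So Lemma 3.1 applies to $W_m=\gamma_{hm}\xi_m$ with $M=O(n^{-\varepsilon/6})$. Choose $y$ so that $e^{zy}=n^{\varepsilon/7}$. Then $y\asymp(\log n)^{1/2}$ and $z^{5/2}e^{zy}M\to0$, whence
$$E'\{S_h^2I(|S_h|\ge z)\}\le Cn^{-u}\log n+2y^{-2s}E\{|\xi|^{2+2s}I(|\xi|>n^{\varepsilon/3})\}\sum_m|\gamma_{hm}|^{2+2s}.$$
The expectation on the right tends to zero. Class 5 has $O(p_q)$ members, and (3.5) gives $\sum_h\sum_m|\gamma_{hm}|^{2+2s}\le Cn(p_q/n)^{1+s}$. Substituting into (3.8) and using (3.1),
$$R=O(p_qn^{-1-u}\log n)+o(\omega_s)=o(\rho+\omega_s).\tag{3.9}$$

### 3.6. Conclusion

Apply the triangle inequality for the norm $\{E'\int(\cdot)^2\}^{1/2}$, over either $\mathcal I$ or $\mathbb R$. By (3.6), (3.7) and (3.9), uniformly on $\mathcal E$,
$$E'\int(\hat g-g)^2=D_1n^{-1}p+D_2p^{-2r}+o(\rho+\omega_s).$$
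For an arbitrary design, Bessel's inequality and (2.3) give
$$E'\|\hat g\|^2\le E'\|Y\|^2\le\sup(g^2+\sigma^2).$$
By (3.3), the event $\mathcal E^c$ therefore contributes only $O(n^{-1})=o(\rho)$. This proves Theorem 2.1. ∎

## 4. Proof of Theorem 2.2

*Part* (i). Formula (3.2) and the estimates of Section 3.3 do not involve the law of $\xi$. Work on $\mathcal E$, and let $h$ range over the regular wavelets at level $q-1$, so that $p_h=p_q/2$. Put $\theta_{hm}=np_h^{-1/2}|a_{hm}\sigma(X_m)|$. At most $C_0n$ of these numbers are nonzero, for some constant $C_0$. By Lemma 3.2 and (3.5),
$$\sum_{h,m}\theta_{hm}^2=\{D_1+o(1)\}n,\qquad \sum_{h,m}\theta_{hm}^{2+2s}\le Cn.$$
Let $\eta^2=D_1/(4C_0)>0$. The pairs with $\theta_{hm}\ge\eta$ contribute at least $D_1n/2$ to the first sum. By Hölder's inequality, there are at least $n/C$ such pairs.

Define $t_n=(n\log n/p_q)^{1/2}$, $K_2=(2D)^{1/2}/\eta$ and
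$$\pi_h=\sum_mP'\{|a_{hm}\sigma(X_m)\xi_m|\ge\delta\}.$$
The pairs just counted show that
$$\sum_h\pi_h\ge C^{-1}n\,P(|\xi|\ge K_2t_n).$$
Also $\pi_h\le v_h/\delta^2\le1$. So, with conditional probability at least $1-e^{-\pi_h}\ge\pi_h/2$, some term of $N_h$ has absolute value at least $\delta$.

Reversing the sign of the first such term preserves the joint law of the errors and changes $\hat b_h$ by at least $2\delta$. At least one of the two values of $\hat b_h$ thus reaches the threshold, so $P'(|\hat b_h|\ge\delta)\ge\pi_h/4$. By (3.2), a retained coefficient is in error by at least $\delta/2$. Regular wavelets are supported in $\mathcal I$, so Bessel's inequality gives
$$E'\int_{\mathcal I}(\hat g-g)^2\ge\frac{\delta^2}{16}\sum_h\pi_h\ge C^{-1}(\log n)\,P(|\xi|\ge K_2t_n).$$
Since $P(\mathcal E)\to1$, part (i) follows.

*Part* (ii). Sufficiency is Theorem 2.1. Suppose instead that $\omega_s/\rho$ is unbounded. Since $t_n\to\infty$, we can choose $n_1<n_2<\cdots$ so that $\omega_s\ge4^k\rho$ at $n=n_k$, and so that the numbers $x_k=K_2t_{n_k}$ increase and exceed $2$. At these sample sizes $q\ge1$, because $q=0$ would give $\omega_s\le p/n\le\rho$.

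Let $\xi$ be symmetric, with $|\xi|=x_k$ with probability $2^{-k}x_k^{-2-2s}$ for each $k\ge1$. With the remaining probability, let $|\xi|$ equal a constant chosen to make $E\xi^2=1$. This is possible because $\sum_k2^{-k}x_k^{-2s}<1$, and the resulting law has $E|\xi|^{2+2s}<\infty$. Since $t_n^{-2-2s}\log n=\omega_s$, part (i) shows that at $n=n_k$, for large $k$,
$$\int E(\hat g-g)^2\ge C^{-1}2^{-k}\omega_s\ge C^{-1}2^k\rho.$$
Hence (2.5) fails. ∎

## 5. Proof of Theorem 2.3

Work on $\mathcal E$, with $s=u$. For an active $h=\psi_{ij}$, write $\hat b_h^*=b_h+B_h^*+N_h^*$, where
$$N_h^*=\sum_m a_{hm}\{\chi_i(Y_m)-E'\chi_i(Y_m)\}.$$
Since $\chi_i$ is a contraction, the conditional variance of $N_h^*$ is at most $v_h$. Since $E'|Y_m|^{5/2}\le C$ and $\sum_m|a_{hm}|\le\int|h|\le Cp_i^{-1/2}$,
$$|B_h^*-B_h|\le Cp_i^{-1/2}T_i^{-3/2}=Cn^{-1/2}=o(\delta).$$
The scaling coefficients, and hence $e$, are unchanged. Each exceptional active coefficient still costs $O(\lambda)$, and $b_h+B_h^*=o(\delta)$ in class 5. So (3.7) and (3.8) hold for $\hat g^*$, with $S_h=(n/V)^{1/2}N_h^*$.

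By (3.4), each summand $W_m$ of this $S_h$ satisfies
$$|W_m|\le C(np_i)^{1/2}\lambda T_i=C(p_i/n)^{1/6}\log n\le n^{-\varepsilon/7}.$$
Apply Lemma 3.1 with $y=1/z$. Then $M\le n^{-\varepsilon/14}$ and the second term of the lemma vanishes. Consequently $R=O(p_qn^{-1-u}\log n)=o(\rho)$.

Finally, for an arbitrary design, Bessel's inequality applied at each level gives $E'\|\hat g^*\|^2=O(q+1)$. The event $\mathcal E^c$ therefore contributes $O\{(q+1)/n\}=o(\rho)$, and the argument of Section 3.6 yields (2.5) for $\hat g^*$. ∎
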